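\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\newparagraph}[1]{\vspace{4pt}\noindent\textbf{#1}\quad}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{Two Thresholds Suffice: A Short Proof of the Closed-Form Solution for Task-Specific Data Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport is a common tool for choosing the data on which a model is finetuned. The TSDS framework of Liu, Karbasi, and Rekatsinas minimizes a transport cost plus a density-weighted diversity penalty. Its main theorem says that a nearest-neighbor rule solves this problem exactly, and that the solution is unique in the absence of ties. We give a short, self-contained proof of both claims under the original hypotheses. The original proof reaches the solution through a chain of intermediate transports. Ours compares an arbitrary transport with the solution in one step: we subtract a threshold from each row of the distance matrix and bound the result term by term. The threshold has two possible values, and the largest density-weighted entry of the competing transport decides which one to use. Uniqueness is the equality case of the same bound.
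\end{abstract}

\section{Introduction}

A model that is to be specialized to one task needs training data resembling that task, and these data must usually be drawn from a very large repository. Liu, Karbasi, and Rekatsinas~\cite{tsds} cast the choice as a regularized transport problem from a few examples of the task to the repository. Their method, TSDS, is practical because the problem has a closed-form solution: each example spreads its mass over its nearest neighbors, in inverse proportion to their estimated densities. This is their main theorem~\cite[Theorem 3.2]{tsds}. The only earlier proof we know is the one in their Appendix B.2.

In this paper, we give a simpler proof. Any proof has to deal with two issues.

(\textbf{Coupling}) The regularizer is a maximum over the whole transport matrix, so the rows cannot be optimized separately. A competitor that is more concentrated than the proposed solution pays a larger penalty but may save transport cost in every row. Liu et al.\ handle such a competitor by rearranging it and then enlarging its neighborhoods one breakpoint at a time.

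(\textbf{Uniqueness}) The theorem also gives conditions under which no other transport is optimal. A proof through intermediate transports has to account for equality at each stage.

Our observation is that the proposed solution has two natural distance thresholds in each row: the distance to the last neighbor that receives any mass, and the distance to the first neighbor that does not receive its full share. Liu et al.\ use the second one against competitors that are less concentrated than the solution. The first one disposes of all the other competitors by the same computation.

Our contributions: 1) We prove optimality and uniqueness, for both the density-weighted and the uniform regularizer, from a single inequality (Section~\ref{sec:proof}). No outside result is used. 2) As a by-product, we find a minimizer in the range of parameters that the original theorem excludes (Appendix~\ref{sec:large}).

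\section{Background and Overview}
We fix notation, recall the optimization problem of~\cite{tsds}, and outline the proof.

\subsection{Background}

\newparagraph{Notation}
Write $[N]=\{1,\dots,N\}$, and let $|I|$ be the length of an interval $I$. There are $M$ query examples and $N$ candidates. We are given a non-negative distance from each query example to each candidate, and a density $\rho_j>0$ for each candidate $j$. In TSDS the densities are kernel density estimates, but here they may be any positive numbers. Put
\[
\bar s=\sum_{j=1}^N \frac1{\rho_j},\qquad u=\frac1{M\bar s}.
\]

\newparagraph{Indexing by Rank}
For each query example $i$, list the candidates from nearest to farthest, breaking ties arbitrarily. Let $d_{ik}$ and $\rho_{ik}$ be the distance and the density of the $k$th candidate on this list, so that $d_{i1}\le\dots\le d_{iN}$. Let $\gamma_{ik}$ be the mass that $i$ sends to that candidate. These are the quantities written $d_{ij^i_k}$, $\rho_{j^i_k}$, and $\gamma_{ij^i_k}$ in~\cite{tsds}.

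\subsection{Regularized Transport Problem Statement}
A \emph{transport} is a matrix $\bg\in\mathbb{R}_{\ge0}^{M\times N}$ in which every row sums to $1/M$. Given $C>0$ and $\alpha\in[0,1)$, Problem RT asks for a transport that minimizes
\[
\cL(\bg)=\frac{\alpha}{C}\sum_{i,k}d_{ik}\gamma_{ik}+(1-\alpha)\,G(\bg).
\]
The regularizer $G$ is one of
\[
G_\infty(\bg)=M\max_{i,k}\Bigl|\gamma_{ik}-\frac1{MN}\Bigr|,
\qquad
G_{\mathrm{KDE}}(\bg)=M\max_{i,k}\,\bigl|\rho_{ik}\gamma_{ik}-u\bigr|.
\]
The two agree when all densities equal $1$. The condition $\alpha<1$ is implicit in the theorems of~\cite{tsds}, because for $\alpha=1$ the sets that define $K$ and $s^*$ below are empty.

\subsection{Proof Overview}
Given a competing transport, we proceed as follows.
1.~(\textit{Measuring}) We compare its largest weighted entry with that of the proposed solution, and choose the thresholds accordingly.
2.~(\textit{Shifting}) We subtract the thresholds from the distances, after which each term of the cost difference has an immediate lower bound.
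3.~(\textit{Summing}) Adding the regularizer leaves a product of two numbers of the same sign.

\section{Closed-Form Solutions}\label{sec:statements}
We restate the two theorems of Liu et al., beginning with the uniform case. Both are proved in Section~\ref{sec:proof}.

\subsection{Uniform Regularization}
Under $G_\infty$, every query example divides its mass equally among the same number of neighbors.

\begin{theorem}[{\cite[Theorem 3.1]{tsds}}]\label{thm:inf}
Let $G=G_\infty$, and let $K$ be the largest $k\in[N]$ with
\[
\frac{\alpha}{C}\sum_{i=1}^M\sum_{l<k}(d_{ik}-d_{il})<(1-\alpha)M .
\]
If $K\le N/2$, then Problem RT is solved by $\gamma^*_{ik}=1/(KM)$ for $k\le K$ and $\gamma^*_{ik}=0$ for $k>K$. There is no other minimizer if, in addition,
$\frac{\alpha}{C}\sum_{i}\sum_{l\le K}(d_{i,K+1}-d_{il})>(1-\alpha)M$
and $d_{iK}\ne d_{i,K+1}$ for every $i$.
\end{theorem}

\subsection{Density-Weighted Regularization}
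Under $G_{\mathrm{KDE}}$, the size of a neighborhood is the sum of the inverse densities in it. Define
\[
s^i_k=\sum_{l=1}^k\frac1{\rho_{il}},\qquad
\cS=\{s^i_k : i\in[M],\ 0\le k\le N\},
\]
so that $s^i_0=0$ and $s^i_N=\bar s$. For $0<s\le\bar s$, let $k_i(s)$ be the rank $k$ with $s^i_{k-1}<s\le s^i_k$, and set
\[
c(s)=\sum_{i=1}^M\ \sum_{k<k_i(s)}\frac{d_{i,k_i(s)}-d_{ik}}{\rho_{ik}},\qquad c(0)=0 .
\]
Finally, let
\[
s^*=\max\Bigl\{s\in\cS:\frac{\alpha}{C}\,c(s)<(1-\alpha)M\Bigr\},
\qquad
K_i=\max\{0\le k\le N-1: s^i_k\le s^*\}.
\]
We have $s^*>0$, since $c$ vanishes at the least positive element of $\cS$.

\begin{theorem}[{\cite[Theorem 3.2]{tsds}}]\label{thm:kde}
Let $G=G_{\mathrm{KDE}}$. If $s^*\le\bar s/2$, then Problem RT is solved by
\[
\gamma^*_{ik}=
\begin{cases}
1/(Ms^*\rho_{ik}), & k\le K_i,\\
1/M-s^i_{K_i}/(Ms^*), & k=K_i+1,\\
0, & k>K_i+1.
\end{cases}
\]
There is no other minimizer if, in addition, $\frac{\alpha}{C}c(s)\ne(1-\alpha)M$ for every $s\in\cS$ and, for every $i$, the distance $d_{i,K_i+1}$ differs from each of $d_{i,K_i}$ and $d_{i,K_i+2}$ that is defined.
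\end{theorem}

Intuitively, query example $i$ lays its neighbors end to end along $[0,\bar s]$, giving the $k$th one the interval $I_{ik}=[s^i_{k-1},s^i_k]$ of length $1/\rho_{ik}$. It then spreads its mass evenly over $[0,s^*]$. Our two thresholds are the distances to the neighbors lying just to the left and just to the right of the point $s^*$.

\section{Proof of Theorem~\ref{thm:inf} and Theorem~\ref{thm:kde}}\label{sec:proof}

When all densities equal $1$, we have $\cS=\{0,\dots,N\}$ and $s^*=K_i=K$, and the two theorems make the same optimality claim. Their uniqueness conditions differ, and we treat both at the end.

\begin{proof}
Write $a=\alpha/C$, $b=(1-\alpha)M$, and $r^*=1/(Ms^*)$. Since $s^*<\bar s$, there is a next element $s^+$ of $\cS$ after $s^*$. The definitions of $K_i$ and $s^*$ give $s^i_{K_i}\le s^*<s^+\le s^i_{K_i+1}$ and
\begin{equation}\label{eq:bracket}
a\,c(s^*)<b\le a\,c(s^+).
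\end{equation}
In particular, $k_i(s^+)=K_i+1$ and $a>0$. The formula for $\bg^*$ can be written as
\begin{equation}\label{eq:fill}
\gamma^*_{ik}=r^*\,\bigl|I_{ik}\cap[0,s^*]\bigr| ,
\end{equation}
so $\bg^*$ is a transport and $0\le\rho_{ik}\gamma^*_{ik}\le r^*$.

\newparagraph{Optimality}
Let $\bg$ be any transport, and put
\[
r=\max_{i,k}\rho_{ik}\gamma_{ik},\qquad
s=\begin{cases}s^* & \text{if } r>r^*,\\ s^+ & \text{if } r\le r^*,\end{cases}
\qquad t_i=d_{i,k_i(s)} .
\]
For either value of $s$, the interval $I_{i,k_i(s)}$ contains $s^*$. By \eqref{eq:fill}, $\gamma^*_{ik}$ therefore equals $r^*/\rho_{ik}$ for $k<k_i(s)$ and $0$ for $k>k_i(s)$. Each row of $\bg-\bg^*$ sums to zero, so
\begin{equation}\label{eq:cost}
\begin{aligned}
\sum_{i,k}d_{ik}(\gamma_{ik}-\gamma^*_{ik})
&=\sum_{i,k}(d_{ik}-t_i)(\gamma_{ik}-\gamma^*_{ik})\\
&=\sum_i\sum_{k<k_i(s)}\frac{t_i-d_{ik}}{\rho_{ik}}\,
\underbrace{(r^*-\rho_{ik}\gamma_{ik})}_{\ge\, r^*-r}
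+\sum_i\sum_{k>k_i(s)}\underbrace{(d_{ik}-t_i)\,\gamma_{ik}}_{\ge\,0}\\
&\ge (r^*-r)\,c(s),
\end{aligned}
\end{equation}
where the last step uses that the rows are sorted by distance.

For the regularizer, $G(\bg)\ge M(r-u)$. The hypothesis $s^*\le\bar s/2$ says that $r^*\ge2u$, so $G(\bg^*)\le M\max\{u,\,r^*-u\}=M(r^*-u)$. Together with \eqref{eq:cost}, this gives
\begin{equation}\label{eq:main}
\cL(\bg)-\cL(\bg^*)\ \ge\ (r-r^*)\bigl(b-a\,c(s)\bigr).
\end{equation}
By \eqref{eq:bracket} and the choice of $s$, the two factors are both positive or both non-positive. Hence $\bg^*$ is a minimizer.

\newparagraph{Uniqueness}
Suppose $\bg$ is also a minimizer. The uniqueness conditions of either theorem make both inequalities in \eqref{eq:bracket} strict, so \eqref{eq:main} forces $r=r^*$. Then $s=s^+$, we have $G(\bg)\ge G(\bg^*)$, and every term in the second line of \eqref{eq:cost} is non-negative. Since $a>0$, all these terms vanish. That is,
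\[
\gamma_{ik}=\gamma^*_{ik}\qquad\text{whenever } d_{ik}\ne d_{i,K_i+1}.
\]
In Theorem~\ref{thm:kde}, this covers every $k\ne K_i+1$, and the row sum determines the remaining entry. In Theorem~\ref{thm:inf}, it covers every $k\le K$, and these entries already carry the whole mass of the row. In both cases $\bg=\bg^*$.
\end{proof}

\section{Related Works}

\newparagraph{The Original Proof}
Liu et al.~\cite[Appendix B.2]{tsds} first show that $c$ is non-decreasing. They then split into two cases according to a quantity like our $r$, with the maximum restricted to ranks $k\le K_i$. Their first case is essentially \eqref{eq:cost} and \eqref{eq:main} with $s=s^+$, so that estimate and the idea of comparing $r$ with $r^*$ are theirs. Their second case takes up most of the proof. It replaces the competitor by a greedy transport, builds a further transport for each point of $\cS$ between $1/(Mr)$ and $s^*$, and estimates the cost and the regularizer at every step.

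What we add is the threshold at $s=s^*$, which makes that second case unnecessary. Our proof constructs no auxiliary transport, evaluates $c$ at only two points, and does not need its monotonicity. It also gives the uniqueness claim of Theorem~\ref{thm:inf} as stated. That claim is slightly stronger than the specialization of Theorem~\ref{thm:kde}, because it permits $d_{i,K+1}=d_{i,K+2}$.

\newparagraph{Threshold Arguments}
Subtracting a threshold to compare two allocations of equal mass is a classical device. It underlies the Neyman--Pearson lemma~\cite{np}, the greedy solution of the continuous knapsack problem~\cite{dantzig}, and the bathtub principle~\cite[Theorem 1.14]{liebloss}. In transport with capacity constraints, it appears as complementary slackness~\cite[Proposition 2.1]{kms}, and our $t_i$ play the part of the dual potentials. In those results the capacities are fixed in advance. In Problem RT the capacity $r$ varies with the transport, which is why we use two thresholds.

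\newparagraph{Nearest Neighbors and Data Selection}
Anava and Levy~\cite{anava} obtain nearest-neighbor weights by minimizing a weighted distance plus a Euclidean norm penalty over one simplex, using a Lagrangian argument. Other transport objectives for data selection appear in TAROT~\cite{tarot} and in the work of Guo et al.~\cite{rtw}, who use a quadratic penalty. Nayak et al.~\cite{nayak} compare the two TSDS rules experimentally with other selection algorithms.

\section{Conclusion}
We proved the closed-form solution of TSDS, including its uniqueness, by one direct comparison with an arbitrary transport. The choice between two thresholds replaces the chain of intermediate transports in the original proof. One limitation is that the argument depends on the regularizer being a maximum, so that a single number $r$ controls it. We do not treat the total variation regularizer, which Liu et al.\ solve separately in their Appendix A.

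\appendix

\section{Closed-Form Solution for Large Neighborhoods}\label{sec:large}
This appendix is not needed for Theorems~\ref{thm:inf} and~\ref{thm:kde}. It shows that the same subtraction handles the remaining range $s^*>\bar s/2$. Define two transports and a constant by
\[
\gamma^{\mathrm{all}}_{ik}=\frac{u}{\rho_{ik}},\qquad
\gamma^{\mathrm{half}}_{ik}=2u\,\bigl|I_{ik}\cap[0,\bar s/2]\bigr|,\qquad
\Delta=\sum_{i,k}\frac{|d_{ik}-m_i|}{\rho_{ik}},
\]
where $m_i=d_{i,k_i(\bar s/2)}$ is a weighted median of row $i$. As before, $a=\alpha/C$ and $b=(1-\alpha)M$.

\begin{theorem}
Let $G=G_{\mathrm{KDE}}$ and $s^*>\bar s/2$. Then Problem RT is solved by $\bg^{\mathrm{all}}$ if $a\Delta\le b$, and by $\bg^{\mathrm{half}}$ otherwise.
\end{theorem}

\begin{proof}
Let $\bg$ be a transport and let $g=G(\bg)/M$, so that $|\gamma_{ik}-\gamma^{\mathrm{all}}_{ik}|\le g/\rho_{ik}$. Subtracting $m_i$ from the distances in row $i$ gives
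\begin{equation}\label{eq:all}
\cL(\bg)-\cL(\bg^{\mathrm{all}})
=a\sum_{i,k}(d_{ik}-m_i)(\gamma_{ik}-\gamma^{\mathrm{all}}_{ik})+bg
\ \ge\ g\,(b-a\Delta).
\end{equation}
This settles the case $a\Delta\le b$.

Now let $a\Delta>b$. The difference $\gamma^{\mathrm{half}}_{ik}-\gamma^{\mathrm{all}}_{ik}$ equals $u/\rho_{ik}$ for $k<k_i(\bar s/2)$ and $-u/\rho_{ik}$ for $k>k_i(\bar s/2)$. Also $G(\bg^{\mathrm{half}})\le Mu$. Hence $\cL(\bg^{\mathrm{half}})-\cL(\bg^{\mathrm{all}})\le u(b-a\Delta)$, and \eqref{eq:all} shows that $\cL(\bg)\ge\cL(\bg^{\mathrm{half}})$ whenever $g\le u$.

If $g>u$, then $r=\max_{i,k}\rho_{ik}\gamma_{ik}>2u$, because $\bg$ is non-negative. The derivation of \eqref{eq:main} applies with $\bg^{\mathrm{half}}$, $2u$, and $\bar s/2$ in place of $\bg^*$, $r^*$, and $s$, and gives
\[
\cL(\bg)-\cL(\bg^{\mathrm{half}})\ge(r-2u)\bigl(b-a\,c(\bar s/2)\bigr).
\]
The function $c(s)=\sum_{i,k}\max\{d_{i,k_i(s)}-d_{ik},0\}/\rho_{ik}$ is non-decreasing, since each $d_{i,k_i(s)}$ is. Thus $a\,c(\bar s/2)\le a\,c(s^*)<b$, and the right-hand side is positive.
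\end{proof}

\end{document}
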